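\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lb}{\overline{\lambda}}

\begin{document}
\title{Stall Duration in Erasure-coded Video Streaming:
A Short Proof from First Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An erasure-coded video is streamed from several servers at once, and playback
stalls whenever one of them is late. Al-Abbasi and Aggarwal bounded the mean
stall duration for Poisson requests, first-in-first-out servers, probabilistic
scheduling and independent shifted-exponential chunk times. Their proof passes
a chain of Laplace--Stieltjes transforms through the Pollaczek--Khinchine
formula, which it quotes. This paper gives a short proof that quotes no
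queueing formula. An elementary identity gives a linear inequality for an
exponential moment of the waiting time, and one further expectation bounds the
stall. As in the original, the parameter of the bound must keep its moment
generating functions finite and its denominators positive. Under this
condition the proof gives a slightly smaller bound, allows any chunk-time
distribution, and covers a system started empty as well as the steady state.
The same estimate gives the companion tail bound with one misplaced factor
removed. An example shows that the tail bound is false as printed.
\end{abstract}

\section{Introduction}

Erasure codes let a storage system survive failures with less space than
replication. The price, for video, is that a segment cannot be played until
several servers have each delivered a piece of it. The servers share requests,
so their queues are dependent, and the total time for which playback is frozen
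is hard to compute exactly.

Al-Abbasi and Aggarwal \cite{AA} gave an explicit upper bound on the mean of
this stall duration \cite[Theorem~1]{AA}, together with a companion bound on
its tail. The proof computes the Laplace--Stieltjes transform of the service
time of a file and inserts it in the Pollaczek--Khinchine formula. It then
evaluates the result at a negative argument and carries it through the download
and play times. The queueing work is done by the quoted formula, and by the
fact that it stays valid at such an argument.

We observe that only one number per server is needed, namely
$\mu=\E[e^{tW}]$ for the waiting time $W$, and that this number satisfies
\[
\mu-1\le\gamma\mu-\rho .
\]
Here $\rho$ is the load of the server, and $\gamma<1$ is exactly the hypothesis
of the theorem. The inequality follows from one step of the queue and the fact
that earlier requests can only lengthen a wait. Solving it for $\mu$ gives the
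constant in the theorem.

For the model of Section~\ref{sec:model}, and a parameter $t$ satisfying
condition \eqref{eq:adm} there, the contributions are as follows.
\begin{itemize}
\item We prove the mean stall bound of \cite{AA} in full, using one lemma and
one pathwise inequality. The proof needs no transform formula, no analytic
continuation and no idle probability. It also avoids the theorem that Poisson
arrivals see time averages.
\item With no extra step, the proof gives a smaller bound, for general chunk
times, both in steady state and for each request of a system started empty.
\item Markov's inequality gives a corrected form of the tail bound
\cite[Theorem~2]{AA}. We show that the printed form is false in general, and
give a sufficient condition for it.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
fixes the model. The whole proof of the mean bound is in
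Sections~\ref{sec:times} and~\ref{sec:mean}. Section~\ref{sec:tail} treats the
tail, and Section~\ref{sec:concl} concludes. The appendices concern only the
printed statements of \cite{AA}.

\section{Related Work}\label{sec:related}

\emph{Latency and Stalls in Erasure-coded Storage:} Probabilistic scheduling is
due to Xiang et al.\ \cite{Xiang}, and exponential moments were applied to it
for file downloads in \cite{Tail}. The model and the bounds studied here come
from \cite{AA}. The later treatments that we know, \cite{Quality,Fast} and
\cite[Ch.~6]{AL}, follow the same route through the Pollaczek--Khinchine
formula. We keep two steps of \cite{AA}: a maximum of exponentials is bounded by
their sum, and Jensen's inequality is applied at the end. The derivation that
feeds these steps is what we replace.

\emph{Bounds for a Single Queue:} The one-step recursion is Lindley's
\cite{Lindley}, and the construction of the steady state by adding earlier
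requests is Loynes's \cite{Loynes}. Passing a test function through the
recursion is a classical method, used by Kingman \cite{King62} and developed in
\cite{GZ}; see \cite{Transform} for exponential test functions. Identity
\eqref{eq:id} below is a one-step form of the level-crossing argument of Brill
and Posner \cite{BP}. In steady state, the constant in Lemma~\ref{lem:wait} is
the Pollaczek--Khinchine value. We claim no novelty for that value or for these
tools. The contribution is their combination into a short, complete proof of
the stall bound.

\section{System Model}\label{sec:model}

There are $m$ servers and $r$ video files. File $i$ has $L_i$ segments, each
playing for $\tau$ seconds, and is stored with an $(n_i,k_i)$ code. Requests for
the files form independent Poisson processes with rates $\lambda_i>0$. We write
$\lb=\sum_i\lambda_i$.

A request for file $i$ draws a set $\mathcal A_i$ of $k_i\ge1$ servers from a
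fixed distribution, independently of everything else. We put
$\pi_{ij}=\Prob(j\in\mathcal A_i)$, so that $\sum_j\pi_{ij}=k_i$. Each chosen
server sends one coded chunk of each segment, in order, and a segment is
available once all $k_i$ of its chunks have arrived. A server handles whole
requests first-in-first-out and does not idle while it has work.

Chunk service times are independent of each other and of the requests. At
server $j$ they are copies of a variable $X_j\ge0$, with
$M_j(t)=\E[e^{tX_j}]$. In \cite{AA}, $X_j$ is a constant $\beta_j$ plus an
exponential variable of rate $\alpha_j$, so that
$M_j(t)=\alpha_je^{\beta_jt}/(\alpha_j-t)$ for $t<\alpha_j$. We will not use
this form in the proof. Discarding servers that are never chosen, let
\begin{gather*}
\Lambda_j=\sum_f\lambda_f\pi_{fj},\qquad
\rho_j=\sum_f\lambda_f\pi_{fj}L_f\,\E[X_j],\\
B_j(t)=\sum_f\frac{\lambda_f\pi_{fj}}{\Lambda_j}M_j(t)^{L_f}.
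\end{gather*}
Throughout, we fix $t>0$ such that, for every $j$,
\begin{equation}\label{eq:adm}
M_j(t)<\infty,\qquad \gamma_j:=\frac{\Lambda_j(B_j(t)-1)}{t}<1 .
\end{equation}
This is the range that \cite{AA} specifies directly after its Theorem~1. (The
theorem itself has a misprinted sign; see Appendix~\ref{app:printed}.) The
parameter $t$ may be chosen separately for each file.

We follow one request for file $i$ and measure time from its arrival. With a
start-up delay $d_s\ge0$, segment $\ell$ is due at
\[
a_\ell=d_s+(\ell-1)\tau .
\]
If it becomes available at time $D^{(\ell)}$, it starts playing at
$T^{(\ell)}$, where
\begin{equation}\label{eq:play}
\begin{aligned}
T^{(1)}&=\max\{d_s,\,D^{(1)}\},\\
T^{(\ell)}&=\max\{T^{(\ell-1)}+\tau,\,D^{(\ell)}\},\quad \ell\ge2.
\end{aligned}
\end{equation}
The stall duration is $\Gamma^{(i)}=T^{(L_i)}-a_{L_i}$. The bounds are stated in
terms of
\begin{equation}\label{eq:cQ}
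c_j=\frac{1-\rho_j}{1-\gamma_j},\qquad
Q_{ij}=\sum_{\ell=1}^{L_i}e^{-ta_\ell}M_j(t)^\ell .
\end{equation}
The quantity $H_{ij}$ of \cite{AA} is, by its definition there,
\begin{equation}\label{eq:H}
H_{ij}=\frac{(1-\rho_j)\,t\,B_j(t)}{t-\Lambda_j(B_j(t)-1)}\,Q_{ij}
=B_j(t)\,c_j\,Q_{ij}.
\end{equation}

\section{Download and Play Times}\label{sec:times}

\subsection{Waiting Time at a Server}

Fix a server $j$. Regard every request, for any file, as bringing it an amount
of work $S$, with $S=0$ if the server is not chosen. These amounts are i.i.d.,
they arrive at rate $\lb$, and
\begin{equation}\label{eq:S}
\lb\,\E[S]=\rho_j,\qquad \lb\,\E[e^{tS}-1]=t\gamma_j .
\end{equation}
In particular $\rho_j\le\gamma_j<1$.

Let $W^{(N)}$ be the work that our request finds at the server when only its $N$
most recent predecessors are admitted to the system. This describes request
number $N+1$ of a system started empty. Admitting an earlier request cannot
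reduce the work, so
\[
0=W^{(0)}\le W^{(1)}\le W^{(2)}\le\cdots .
\]
The limit $W^{(\infty)}$ is the steady-state waiting time. Looking back to the
latest predecessor gives
\begin{equation}\label{eq:step}
W^{(N+1)}=(V+S-U)^+ .
\end{equation}
Here $V$ is the work that this predecessor found, $S$ is the work that it
brought, and $U$ is the time since it arrived. The three are independent, $V$
has the law of $W^{(N)}$, and $U$ is exponential with rate $\lb$.

\begin{lemma}\label{lem:wait}
Under \eqref{eq:adm}, $\E[e^{tW^{(N)}}]\le c_j$ for $0\le N\le\infty$.
\end{lemma}

\begin{proof}
Let $g(u)=e^{tu}-1$ and $G(w)=\int_0^wg(u)\,du=(e^{tw}-1)/t-w$. Both increase on
$[0,\infty)$. For a constant $v\ge0$ and $Z=(v-U)^+$,
\begin{equation}\label{eq:id}
\E[g(Z)]=\lb\,\E[G(v)-G(Z)].
\end{equation}
Indeed, $\Prob(Z\le u)=e^{-\lb(v-u)}$ for $0<u<v$, and $g(0)=0$, so both sides
equal $\lb\int_0^vg(u)e^{-\lb(v-u)}\,du$.

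Take $N<\infty$ and put $\mu=\E[e^{tW^{(N)}}]$. This is finite, because
$W^{(N)}$ is at most a sum of $N$ independent copies of $S$. For the same reason
all expectations below are finite. Using \eqref{eq:id} with $v=V+S$,
\begin{align*}
\mu-1&\le\E[g(W^{(N+1)})]\\
&=\lb\,\E[G(V+S)-G(W^{(N+1)})]\\
&\le\lb\,\E[G(V+S)-G(V)]\\
&=\lb\,\E\big[e^{tV}(e^{tS}-1)/t-S\big]=\gamma_j\mu-\rho_j .
\end{align*}
Both inequalities hold because $W^{(N+1)}\ge W^{(N)}$, and $V$ has the law of
$W^{(N)}$. The last equality is \eqref{eq:S}. Since $\gamma_j<1$, we get
$\mu\le c_j$. Monotone convergence gives the case $N=\infty$.
\end{proof}

\subsection{Lateness of the Segments}

Fix $N\le\infty$, and write $W_j$ for $W^{(N)}$ at server $j$. Let
$Y_j^{(1)},Y_j^{(2)},\dots$ be the times that our request's chunks take if they
are fetched from server $j$. Chunk $\ell$ then arrives at
\[
D_j^{(\ell)}=W_j+Y_j^{(1)}+\dots+Y_j^{(\ell)},
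\]
and $D^{(\ell)}=\max_{j\in\mathcal A_i}D_j^{(\ell)}$. Subtracting $a_\ell$ in
\eqref{eq:play} shows that $T^{(\ell)}-a_\ell$ is the running maximum of $0$ and
the numbers $D^{(1)}-a_1,\dots,D^{(\ell)}-a_\ell$. The stall duration is
therefore the largest lateness of any chunk:
\begin{equation}\label{eq:late}
\Gamma^{(i)}=\max_{j\in\mathcal A_i,\ \ell\le L_i}
\big(D_j^{(\ell)}-a_\ell\big)^+ .
\end{equation}

\section{Mean Stall Duration}\label{sec:mean}

By \eqref{eq:late}, on every sample path,
\[
e^{t\Gamma^{(i)}}\le1+\sum_{j=1}^m\mathbf 1_{\{j\in\mathcal A_i\}}
\sum_{\ell=1}^{L_i}e^{t(D_j^{(\ell)}-a_\ell)} .
\]
The variable $W_j$ is determined by earlier requests, so $\mathcal A_i$, $W_j$
and $Y_j^{(1)},Y_j^{(2)},\dots$ are independent for each $j$. No independence
between different queues is needed. Taking expectations and using
Lemma~\ref{lem:wait},
\begin{equation}\label{eq:main}
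\E\big[e^{t\Gamma^{(i)}}\big]\le1+\sum_{j=1}^m\pi_{ij}c_jQ_{ij}
\le\sum_{j=1}^m\pi_{ij}(1+H_{ij}).
\end{equation}
The second inequality uses $\sum_j\pi_{ij}=k_i\ge1$ and $B_j(t)\ge1$.

\begin{theorem}\label{thm:mean}
Let $t>0$ satisfy \eqref{eq:adm}. In steady state, and for each request of a
system started empty, the stall duration of file $i$ satisfies
\begin{align*}
\E[\Gamma^{(i)}]&\le\frac1t\log\Big(1+\sum_{j=1}^m\pi_{ij}c_jQ_{ij}\Big)\\
&\le\frac1t\log\Big(\sum_{j=1}^m\pi_{ij}(1+H_{ij})\Big).
\end{align*}
\end{theorem}

\begin{proof}
Combine \eqref{eq:main} with Jensen's inequality,
$t\,\E[\Gamma^{(i)}]\le\log\E[e^{t\Gamma^{(i)}}]$.
\end{proof}

For shifted-exponential chunk times in steady state, the second line is
\cite[Theorem~1]{AA}. The first line replaces $k_i$ by $1$ and drops the factor
$B_j(t)$. That factor enters \cite{AA} because the transform used there for the
waiting time is that of the waiting time plus one file service time.

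\section{Stall Duration Tail Probability}\label{sec:tail}

The same estimate controls the tail.

\begin{theorem}\label{thm:tail}
In the setting of Theorem~\ref{thm:mean}, for every real $x$,
\[
\Prob(\Gamma^{(i)}\ge x)\le e^{-tx}\sum_{j=1}^m\pi_{ij}(1+H_{ij}).
\]
\end{theorem}

\begin{proof}
Apply Markov's inequality to \eqref{eq:main}.
\end{proof}

This is not the bound printed in \cite[Theorem~2]{AA}, which is the smaller
quantity
\begin{equation}\label{eq:printed}
e^{-tx}\sum_{j=1}^m\pi_{ij}\big(1+e^{-ta_{L_i}}H_{ij}\big).
\end{equation}
Step (g) of the proof there uses $e^{ta_{L_i}}+H_{ij}$, while the estimate that
it cites gives $e^{ta_{L_i}}(1+H_{ij})$. With this step repaired, that proof
yields Theorem~\ref{thm:tail}. The printed bound cannot be proved in general.

\begin{proposition}\label{prop:printed}
(a) There is a system with shifted-exponential chunk times, and a $t$ satisfying
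\eqref{eq:adm}, for which \eqref{eq:printed} is less than
$\Prob(\Gamma^{(i)}\ge x)$ at $x=1$.

(b) In the setting of Theorem~\ref{thm:mean}, for $x>0$,
\[
\Prob(\Gamma^{(i)}\ge x)\le e^{-tx}\sum_{j=1}^m\pi_{ij}Q_{ij}.
\]
In particular, \eqref{eq:printed} is a valid bound whenever
$\sum_j\pi_{ij}Q_{ij}\le k_i$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:printed} for (a) and Appendix~\ref{app:kingman} for (b).
\end{proof}

\section{Conclusions}\label{sec:concl}

Under condition \eqref{eq:adm}, the mean stall bound of \cite{AA} follows from a
linear inequality for one exponential moment at each server, together with the
description of the stall as the largest lateness of a chunk. The corrected tail
bound follows from the same estimate. We have not addressed the optimization
algorithm or the numerical results of \cite{AA}.

\appendices

\section{The Printed Statements}\label{app:printed}

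Both examples have one server and one file, with $n_1=k_1=1$, $\alpha_1=2$,
$\beta_1=1$, $d_s=0$ and $t=1$. Thus $M_1(1)=2e$.

\emph{Proof of Proposition~\ref{prop:printed}(a):} Take $L_1=2$, $\tau=10$ and
$\lambda_1=0.01$. Then $B_1(1)=4e^2<30$ and $\gamma_1<0.3$, so \eqref{eq:adm}
holds and $c_1<2$. Also $Q_{11}=2e+4e^{-8}<7$, so $H_{11}<420$. At $x=1$, the
quantity \eqref{eq:printed} is less than
\[
e^{-1}(1+420e^{-10})<0.38 .
\]
But the first chunk is due at time $0$ and takes at least $\beta_1=1$ second.
Hence $\Prob(\Gamma^{(1)}\ge1)=1$. \hfill$\square$

\emph{The sign in the hypothesis:} Theorems~1 and~2 of \cite{AA} write the
condition $\gamma_j<1$ with $e^{-\beta_jt}$ in place of $e^{\beta_jt}$. The
accompanying text derives it from $t-\Lambda_j(B_j(t)-1)>0$, and the
optimization constraints there use the positive sign, as we do. The negative
sign cannot be intended. With $L_1=1$ and $\lambda_1=1/2$ the printed conditions
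hold, yet $H_{11}=e^2/(3/2-e)<-1$, so the logarithm in the bound is undefined.
The example for part (a) satisfies the condition with either sign.

\section{Proof of Proposition~\ref{prop:printed}(b)}\label{app:kingman}

We use Kingman's bound $\Prob(W^{(N)}\ge y)\le e^{-ty}$ for all real $y$
\cite{King70}, and recall its proof by induction. It is clear for $N=0$ and for
$y\le0$. For $y>0$, equations \eqref{eq:step} and \eqref{eq:S} give
\begin{align*}
\Prob(W^{(N+1)}\ge y)&=\Prob(V\ge y-S+U)\\
&\le e^{-ty}\,\E[e^{t(S-U)}]\\
&=e^{-ty}\,\frac{\lb+t\gamma_j}{\lb+t}\le e^{-ty}.
\end{align*}
Monotone convergence and the continuity of $e^{-ty}$ extend the bound to
$N=\infty$. Conditioning on the chunk times of our request, we obtain
\[
\Prob\big(D_j^{(\ell)}-a_\ell\ge x\big)\le e^{-tx}e^{-ta_\ell}M_j(t)^\ell .
\]
For $x>0$, a union bound in \eqref{eq:late} now gives the stated inequality.
Finally, \eqref{eq:printed} is at least $k_ie^{-tx}$. This proves the last
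assertion for $x>0$, and also for $x\le0$, where $k_ie^{-tx}\ge1$.
\hfill$\square$

\end{document}
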